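# Square-Root Dimension Dependence for Linear Contextual Bandits with Knapsacks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bandits with Knapsacks, Linear Contextual Bandits, Minimax Regret.

## Summary

In linear Contextual Bandits with Knapsacks (CBwK), a learner chooses among $K$ arms with $m$-dimensional features for $T$ rounds, and may spend at most $B$ of each of $d$ resources. *Thompson Sampling for Constrained Bandits* bounds the regret by $\tilde{\mathcal O}\big((\frac{\mathrm{OPT}}{B}+1)m\sqrt T\big)$, where OPT is the optimal value. We reduce $m$ to $\sqrt m$, confine the horizon to logarithmic factors, and show that the resulting rate is optimal up to logarithms.

## Contribution(s)

1. We give an efficient algorithm with high-probability regret $\tilde{\mathcal O}\big(\sqrt{m\log K}\,(\sqrt{\mathrm{OPT}}+\mathrm{OPT}/\sqrt B)\big)$ for every budget and every number of resources.
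   **Context:** Earlier bounds for this model contain $\sqrt T$, and are linear in $m$, polynomial in $K$, or require further assumptions on the contexts.
2. We prove a lower bound that matches up to logarithmic factors in $m,d,T$.
   **Context:** Badanidiyuru et al. (2013) determined the corresponding rate without contexts.

## Abstract

We determine the minimax regret of linear CBwK with finitely many arms, up to logarithmic factors. Our algorithm `LinCBwK-SR` has regret $\tilde{\mathcal O}\big(\sqrt{m\log K}\,(\sqrt{\mathrm{OPT}}+\mathrm{OPT}/\sqrt B)\big)$ with probability $1-\delta$, where the hidden factors are logarithmic in $m,d,T$ and $1/\delta$. It knows neither OPT nor the context distribution. It stores observations unread and later opens them at random. This gives nearly unbiased estimates of the Lagrangian even though the dual prices adapt to the data. A matching lower bound holds at every scale of $B$ and OPT.

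## 1 Introduction

A contextual bandit learner sees a feature vector for each arm, picks one arm, and observes its reward. In advertising or pricing, each choice also uses up money or inventory. The CBwK model captures this by ending the interaction when a resource runs out.

For linear rewards and consumptions, Theorem 3.1 of *Thompson Sampling for Constrained Bandits* (Anonymous) gives the algorithm `LinCBwK-TS` the regret bound

$$\mathcal O\Big(\big(\tfrac{\mathrm{OPT}}B+1\big)\,m\sqrt{T\log(dT/\delta)\log(TK)}\Big).\tag{1}$$

That algorithm takes an estimate of $\mathrm{OPT}/B$ as input. The bound is informative only when both $B$ and OPT exceed $m\sqrt T$.

Two special cases suggest a better rate. Without budgets, regret $\tilde{\mathcal O}(\sqrt{mT})$ is possible for finitely many arms (Chu et al., 2011). Without contexts, the optimal rate is $\sqrt K(\sqrt{\mathrm{OPT}}+\mathrm{OPT}/\sqrt B)$ (Badanidiyuru et al., 2013). Combining these gains is not immediate. The first uses samples chosen independently of their own noise, and dual prices destroy that independence. The second requires estimates that adapt to small means for all $d$ resources at once.

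This paper obtains both gains.

1. **Upper bound:** `LinCBwK-SR` (Algorithm 2) has regret $\tilde{\mathcal O}\big(\sqrt{m\log K}(\sqrt{\mathrm{OPT}}+\mathrm{OPT}/\sqrt B)\big)$ with high probability (Theorem 3.1). It samples arms from exponential weights, so this is not a new analysis of Thompson sampling.
2. **Lower bound:** No algorithm improves this rate by more than logarithmic factors when $2\le K\le 2^{m/2}$ (Theorem 4.1). Remark 3.2 covers larger $K$.

## 2 Related Work

**Contextual Bandits.** Confidence ellipsoids give regret $\tilde{\mathcal O}(m\sqrt T)$ (Abbasi-Yadkori et al., 2011). For finite arm sets fixed in advance, the rate is $\sqrt{mT\log K}$ up to logarithms (Chu et al., 2011; Li et al., 2019). Jin (2026) showed that adaptively chosen arm sets can force regret $m^{3/4}\sqrt T$ when $K=m$.

**Constrained Bandits.** Agrawal & Devanur (2016) introduced linear CBwK and obtained the rate (1), up to logarithms, by optimism. Regression-based methods (Han et al., 2023; Slivkins et al., 2023) depend polynomially on $K$. For linear models with $B=\Omega(T)$, Han et al. prove an upper bound $\tilde{\mathcal O}(\sqrt{dmKT})$ and a lower bound $\Omega(\sqrt{mT})$. Chzhen et al. (2023), Guo & Liu (2025) and Ben Yahmed (2026) allow budgets of order $\sqrt T$, but their hard-budget bounds retain a factor $\sqrt T$. Kim et al. (2023) obtain sublinear dependence on $m$ for non-degenerate contexts.

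**Techniques.** We borrow several ideas.

- The primal-dual scheme and its scale $Z$ follow Agrawal & Devanur (2016). Immorlica et al. (2022) use an adversarial bandit algorithm as the primal player.
- Running exponential weights for each context, and analyzing it at an independent context, follows Neu & Olkhovskaya (2020). Arm-dependent learning rates follow Bubeck et al. (2019).
- Our regression weights are an online form of $\ell_1$ Lewis weights (Cohen & Peng, 2015; Woodruff & Yasuda, 2023). He et al. (2022) use similar weights in bandits.
- The dual update modifies Prod (Cesa-Bianchi et al., 2007). Letting one learner's negative regret pay for another's variance is an idea of Agarwal et al. (2017).
- Joulani et al. (2013) queue observations for later use. Pacchiano et al. (2020) eliminate learners that violate their regret bounds.

All the estimates we need are proved below.

## 3 Contextual Bandits with Knapsacks

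In each round the learner sees a context $X=(x(a))_{a\in[K]}$ with $x(a)\in[0,1]^m$. It plays an arm and observes an outcome, consisting of a reward in $[0,1]$ and a consumption vector in $[0,1]^d$. It may instead play the no-op $a=0$, whose feature and outcome are zero. The total consumption of each resource must not exceed $B$. We use the i.i.d. model of Agrawal & Devanur (2016), which also underlies (1).

**Assumption 3.1.** *Each context is drawn from an unknown law $\mathcal D$, independently of the past. Given the context and the arm, the outcome is drawn from a fixed law, independently of the past. For unknown $\mu_*\in[0,1]^m$ and $W_*\in[0,1]^{m\times d}$, an arm with feature $x$ has mean reward $f_0(x)=\mu_*^\top x$ and mean consumptions $f_j(x)=(W_*^\top x)_j$, $j\in[d]$.*

A policy $\pi$ maps contexts to distributions on $\{0,\dots,K\}$. For a function $\phi$ of features, write

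$$\phi(\pi)=\mathbb E_{X\sim\mathcal D}\sum_a\pi(a\mid X)\,\phi(x(a)).$$

If $\phi$ or $\pi$ is random, it is held fixed in this integral. Put $b=B/T$. Let $\pi^*$ maximize $f_0(\pi)$ subject to $f_j(\pi)\le b$ for all $j\in[d]$. Set $\nu=f_0(\pi^*)$ and $\mathrm{OPT}=T\nu$.

**Regret:** $\mathrm{Reg}(T)$ is OPT minus the total reward collected.

We assume $T\ge2$ and $0<B\le T$. A larger budget can be replaced by $T$, because OPT is unchanged and $\mathrm{OPT}/\sqrt T\le\sqrt{\mathrm{OPT}}$.

### 3.1 Algorithm

Fix $\delta\in(0,1)$ and set

$$\Lambda=\log\frac{8mdT}\delta,\qquad L=\log(8KT),\qquad Q=mL\Lambda^3,\qquad \Delta=5000\sqrt{QB},$$

$$c=\frac1{14L},\quad \lambda=\frac1{mT^2},\quad q_t=\frac1{8\Lambda(t+14L)},\quad \Gamma=\sqrt{\frac B{mL\Lambda}},\quad \eta=\frac\Gamma{240B}.$$

The base learner has a parameter $Z>0$ and works in *steps* of two rounds. It has three parts.

**The store.** The first round of step $i$ produces a record $(x_i,r_i,v_i)$ of the played feature, the reward and the consumption. The learner uses $x_i$ at once, but does not read $(r_i,v_i)$ until it opens the record. Let $\mathcal A_t$ index the unopened records at the start of step $t$. Define

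$$V_t=\lambda I+\sum_{i\in\mathcal A_t}\frac{x_ix_i^\top}{h_i},\qquad s_t(x)=\sqrt{x^\top V_t^{-1}x},\qquad \bar s_t(x)=\min\{s_t(x),c\}.$$

The weight is $h_t=\max\{s_t(x_t),\,s_t(x_t)^2/c\}$, or $h_t=1$ if $x_t=0$. In all cases,

$$s_t(x_t)\le h_t,\qquad s_t(x_t)^2/h_t=\bar s_t(x_t)\le c.\tag{2}$$

**The dual player.** The price vector $\theta_t$ is the probability vector on $\{0,\dots,d\}$ proportional to weights $\omega_t$, with $\omega_{1,j}=1$. Let $g_{t,0}=b$, and let $g_{t,j}$ be the consumption of resource $j$ in the second round of step $t$.

Set $I_{1,j}=1$. For $t>1$, set $I_{t,j}=1$ if $\theta_{t,j}$ is at least twice its value at the latest earlier step with $I_{\cdot,j}=1$, and set $I_{t,j}=0$ otherwise. The update is

$$\omega_{t+1,j}=\omega_{t,j}\big(1+\eta g_{t,j}-I_{t,j}/2\big).\tag{3}$$

Thus a price is penalized whenever it doubles. This keeps the dependence on $d$ logarithmic.

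**The primal player.** The Lagrangian is $\ell_t(x)=f_0(x)/Z-\sum_{j=1}^d\theta_{t,j}f_j(x)$. It is estimated by

$$u_t(x)=\begin{cases}\dfrac{x^\top V_t^{-1}x_i}{q_th_i}\Big(\dfrac{r_i}Z-\sum_{j=1}^d\theta_{t,j}v_{i,j}\Big)&\text{if }s_t(x)\le c\text{ and record }i\text{ is opened at step }t,\\ 0&\text{if }s_t(x)\le c\text{ and no record is opened},\\ 1/Z&\text{if }s_t(x)>c.\end{cases}\tag{4}$$

With $S_t=\sum_{k<t}u_k$ and $\gamma_t(x)=\Gamma\big(1+\bar s_t(x)/q_t\big)$, the policy is

$$\pi_t(a\mid X)=\exp\Big(\frac{S_t(x(a))-\xi}{\gamma_t(x(a))}\Big),\qquad a=0,\dots,K.\tag{5}$$

Here $\xi=\xi_t(X)$ is the unique number for which the probabilities sum to one.

> **Algorithm 1: `Base`$(Z)$**
>
> Start with $\mathcal A_1=\emptyset$. For steps $t=1,2,\dots$:
> 1. Play one round with $\pi_t$, producing the unread record $(x_t,r_t,v_t)$.
> 2. Play a second round with $\pi_t$ and read $g_t$.
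> 3. Using fresh randomness, open at most one record. Each $i\in\mathcal A_t$ is chosen with probability $q_t$.
> 4. Define $u_t$ by (4) and update the prices by (3).
> 5. Form $\mathcal A_{t+1}$ by adding $t$ and deleting the opened record.

Line 3 is valid since $q_t|\mathcal A_t|\le1$. Evaluating (5) at a context takes $O(tKm^2)$ arithmetic operations and the solution of one monotone scalar equation.

The full algorithm searches for $Z$ and boosts the success probability. It sees all outcomes, but uses them only to stop copies of the base learner. Put $Z(U)=2U/B+\sqrt{U/B}$.

> **Algorithm 2: `LinCBwK-SR` (Linear CBwK with Sealed Records)**
>
> If $B<3\Delta$, always play the no-op. Otherwise set $U=T$ and proceed as follows. Exit after round $T$, or as soon as the total consumption of some resource exceeds $B-1$.
> 1. Begin a *stage*: set $Z=Z(U)$ and start $J=\lceil\log_2(2/\delta)\rceil$ fresh copies of `Base`$(Z)$.
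> 2. For *sweeps* $t=1,2,\dots$:
>    - Each live copy performs its step $t$. Let $R$ and $C_j$ be its total reward and consumptions over its $2t$ rounds.
>    - Drop each copy with $\max_jC_j>2bt+5\Delta$.
>    - Let $R^*$ be the maximum of $Ut/T$ and the rewards of the remaining copies. Drop each copy with $R<R^*-7Z\Delta$.
>    - If no copy remains, halve $U$ and return to line 1.

### 3.2 Regret Bound for `LinCBwK-SR`

**Theorem 3.1: Regret of `LinCBwK-SR` (Algorithm 2).** *Under Assumption 3.1, Algorithm 2 never exceeds the budget. For a universal constant $C_0$, with probability at least $1-\delta$,*

$$\mathrm{Reg}(T)\le C_0\log^{7/2}\!\Big(\frac{8mdT}{\delta}\Big)\sqrt{m\log(8KT)}\,\Big(\sqrt{\mathrm{OPT}}+\frac{\mathrm{OPT}}{\sqrt B}\Big).$$

**Remark 3.1.** *Since $\sqrt{\mathrm{OPT}}+\mathrm{OPT}/\sqrt B\le(\mathrm{OPT}/B+1)\sqrt T$, the theorem improves (1) by at least a factor $\sqrt m$, up to logarithms. When $\mathrm{OPT}\asymp B$, it replaces $m\sqrt T$ by $\sqrt{mB}$. It is informative once $B$ and OPT exceed $m\log K$ by a polylogarithmic factor.*

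**Remark 3.2.** *For very large $K$, partition $[0,1]^m$ into cubes of side $1/(mT)$ and keep one arm per cube in each context. Replacing an arm by its representative changes each mean by at most $1/T$. After mixing with the no-op to restore feasibility, OPT falls by at most $1+\mathrm{OPT}/B$. Hence $\log K$ may be replaced by $\min\{\log K,\,m\log(mT)\}$.*

*Proof of Theorem 3.1.* The four lemmas below are proved in Appendix A.

The exit rule enforces the budget. Since $\mathrm{Reg}(T)\le\mathrm{OPT}$, the bound is immediate if $B<3\Delta$ or $\mathrm{OPT}<16Q$, so we exclude these cases. Steps 1–4 study an uninterrupted run of `Base`$(Z)$ for $T$ steps, under the conditions

$$B\ge3\Delta,\qquad \mathrm{OPT}\ge16Q,\qquad Z\ge2\nu/b,\qquad Z^2B\ge\mathrm{OPT}.\tag{6}$$

The last two hold for $Z=Z(U)$ whenever $U\ge\mathrm{OPT}$.

Define the overspending and the deficit by

$$E_t=\max_{j\in[d]}\Big(\sum_{k\le t}f_j(\pi_k)-bt\Big)_+,\qquad G_t=\frac1Z\sum_{k\le t}\big(\nu-f_0(\pi_k)\big)+E_t.$$

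Playing the average of $\pi_1,\dots,\pi_t$ with probability $bt/(bt+E_t)$, and the no-op otherwise, is a feasible policy. Therefore

$$\sum_{k\le t}f_0(\pi_k)\le\frac\nu b(bt+E_t),\qquad\text{and hence}\qquad G_t\ge E_t/2\ge0.\tag{7}$$

**1. Stability of the Store.** Let $V_t^+=V_t+x_tx_t^\top/h_t$ and $s_t^+(x)^2=x^\top(V_t^+)^{-1}x$. Measure the effect of a deletion by $\rho_t(x)\ge0$, where

$$s_{t+1}(x)^2=(1+\rho_t(x))\,s_t^+(x)^2,\qquad \rho_t(0)=0.$$

Let $\tau$ be the first step $t\le T$ at which one of the following holds, and let $\tau=T$ if there is none:

- (S1) $G_t>\Delta$;
- (S2) $\sum_{k=i}^t\rho_k(x_i)>1$ for some $i\le t$;
- (S3) $\sum_{i\le t}f_j(x_i)>5B$ for some $j\in[d]$.

By (7), $E_\tau\le E_{\tau-1}+1\le2\Delta+1\le B$. Consequently,

$$b\tau+E_\tau\le2B,\qquad \sum_{t\le\tau}f_0(\pi_t)\le2\,\mathrm{OPT}.\tag{8}$$

Let $\mathcal F_t$ contain everything from steps $1,\dots,t$ except the outcomes of records that are still unopened. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. The objects $V_t,\theta_t,\pi_t$ and the event $\{t\le\tau\}$ are $\mathcal F_{t-1}$-measurable.

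**Lemma 3.1.** *Under (6):*

*(i) For $i<t\le\tau$, $s_t(x_i)\le2h_i$. For $t\le\tau$ and every $x$, $\rho_t(x)\le6c$ and $\mathbb E_t\rho_t(x)\le2q_t$.*

*(ii) For $i<\tau$, $\ \sum_{t=i+1}^\tau(x_t^\top V_t^{-1}x_i)^2/h_t\le6h_i^2$.*

*(iii) $\mathbb E\sum_{t\le\tau}\bar s_t(\pi_t)\le9m\Lambda$.*

*(iv) Each of (S2) and (S3) holds at $\tau$ with probability at most $1/8$.*

**2. Upper Bound on the Lagrangian Regret.** Define

$$\mathcal L=\sum_{t\le\tau}\big(\ell_t(\pi^*)-\ell_t(\pi_t)\big),\qquad M_j=\max_{t\le\tau}\theta_{t,j},\qquad M=\sum_{j=0}^dM_j.$$

**Lemma 3.2.** *Under (6), $\ \mathbb E\mathcal L\le300\,mL\Lambda^2\Gamma+\dfrac B\Gamma\,(24+60\,\mathbb EM)$.*

**3. Lower Bound on the Lagrangian Regret.** A priori, $M$ could be of order $d$. The doubling penalty in (3) makes the same quantity appear in the lower bound.

**Lemma 3.3.** *Under (6), $\ \mathbb E\mathcal L\ge\mathbb EG_\tau-2\eta B-\dfrac{3\Lambda}\eta+\dfrac{\mathbb EM}{4\eta}$.*

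**4. Success of the Base Learner.** Since $1/(4\eta)=60B/\Gamma$, the terms containing $M$ cancel. Also $mL\Lambda^2\Gamma=\Lambda B/\Gamma=\sqrt{QB}$. Thus

$$\mathbb EG_\tau\le300\,mL\Lambda^2\Gamma+\frac{24B}\Gamma+\frac\Gamma{120}+\frac{720\Lambda B}\Gamma\le1045\sqrt{QB}\le\frac\Delta4.$$

As $G_\tau\ge0$, Markov's inequality shows that (S1) holds at $\tau$ with probability at most $1/4$. With Lemma 3.1(iv), this gives

$$\mathbb P\big(G_t\le\Delta\text{ for all }t\le T\big)\ge\tfrac12.\tag{9}$$

**5. Final Regret Bound.** Algorithm 2 turns (9) into a high-probability guarantee.

**Lemma 3.4.** *If $B\ge3\Delta$ and $\mathrm{OPT}\ge16Q$, then $\mathrm{Reg}(T)\le196\,\Lambda^2Z(\mathrm{OPT})\,\Delta$ with probability at least $1-\delta$.*

The theorem follows because $Z(\mathrm{OPT})\Delta=5000\sqrt Q\,\big(2\,\mathrm{OPT}/\sqrt B+\sqrt{\mathrm{OPT}}\big)$. ∎

## 4 Lower Bound

**Theorem 4.1: Minimax Lower Bound.** *Let $m,K\ge2$, $d\ge1$ and $B,U\in(0,T]$. Put $k=\lfloor\min\{\log_2K,\,m/2\}\rfloor$. For every algorithm that never exceeds the budget, some instance satisfying Assumption 3.1 has $U/2\le\mathrm{OPT}\le U$ and*

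$$\mathbb E\,\mathrm{Reg}(T)\ge c_0\min\Big\{U,\ \sqrt{mk}\,\Big(\sqrt U+\frac U{\sqrt B}\Big)\Big\},$$

*where $c_0>0$ is universal.*

The proof is in Appendix B. It uses Assouad's hypercube method, as in linear bandit lower bounds (Chu et al., 2011; Li et al., 2019). Following Badanidiyuru et al. (2013), it hides the signal either in the rewards or in the consumptions.

## 5 Conclusion

For $2\le K\le2^{m/2}$, the minimax regret of linear CBwK is

$$\min\Big\{\mathrm{OPT},\ \sqrt{m\log K}\,\Big(\sqrt{\mathrm{OPT}}+\frac{\mathrm{OPT}}{\sqrt B}\Big)\Big\}$$

up to logarithmic factors in $m,d,T$. We have not optimized the constants or the logarithms, and we do not treat the conservative bandit setting. Whether Gaussian Thompson sampling attains this rate remains open.

## Broader Impact Statement

This work is theoretical and involves no data or deployed system.

# Supplementary Materials

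## A Regret Bound for `LinCBwK-SR`

We use three preliminary facts.

First, an unopened outcome has no influence on the base learner. By Assumption 3.1, we may therefore draw it at the moment of opening without changing the law of the run. Given $\mathcal F_{t-1}$ and that record $i$ is opened, $r_i$ has mean $f_0(x_i)$ and $v_{i,j}$ has mean $f_j(x_i)$.

Second, $\sum_{t\le T}q_t\le(1+\log T)/(8\Lambda)\le1/8$.

Third, let $y_k\in[0,1]$ be adapted, with conditional means $\bar y_k$. Fix $\epsilon\in(0,1]$, $z>0$ and a sign. With probability at least $1-e^{-z}$,

$$\pm\sum_{k\le n}(y_k-\bar y_k)\le\epsilon\sum_{k\le n}\bar y_k+\frac z\epsilon\qquad\text{for all }n.\tag{10}$$

Indeed, $e^{\pm\epsilon y}\le1\pm\epsilon y+\epsilon^2y$ on $[0,1]$. So $\exp\sum_{k\le n}[\pm\epsilon(y_k-\bar y_k)-\epsilon^2\bar y_k]$ is a supermartingale, and Ville's inequality gives (10).

### Proof of Lemma 3.1

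**(i)** Let $i<t\le\tau$. Condition (S2) fails at $t-1$, and $s_k^+\le s_k$ for every $k$. Hence

$$s_t(x_i)^2\le s_i(x_i)^2\prod_{k=i}^{t-1}(1+\rho_k(x_i))\le e\,s_i(x_i)^2\le e\,h_i^2.\tag{11}$$

This proves the first claim. By (2) and (11), we also have $\kappa_i:=s_t^+(x_i)^2/h_i\le3c\le1/2$.

If record $i$ is opened at step $t$, the Sherman–Morrison formula gives

$$s_{t+1}(x)^2-s_t^+(x)^2=\frac{(x^\top(V_t^+)^{-1}x_i)^2}{h_i(1-\kappa_i)}\le\frac{2(x^\top(V_t^+)^{-1}x_i)^2}{h_i}.$$

By Cauchy–Schwarz, the right side is at most $2\kappa_is_t^+(x)^2$. So $\rho_t(x)\le6c$.

Since $\sum_{i\in\mathcal A_t}x_ix_i^\top/h_i\preceq V_t^+$, the right sides sum over $i\in\mathcal A_t$ to at most $2s_t^+(x)^2$. So $\rho_t(x)$ has mean at most $2q_t$ given $\mathcal F_{t-1}$ and $x_t$. In particular, this bound also applies to $x=x_t$.

**(ii)** Sherman–Morrison and (2) give

$$\frac{(x_t^\top V_t^{-1}x_i)^2}{h_t}=(1+\bar s_t(x_t))\big(s_t(x_i)^2-s_t^+(x_i)^2\big).$$

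Telescope, then use (11) and the failure of (S2) at $\tau-1$:

$$\sum_{t=i+1}^\tau\big(s_t(x_i)^2-s_t^+(x_i)^2\big)\le s_{i+1}(x_i)^2+\sum_{t=i+1}^{\tau-1}\rho_t(x_i)\,s_t^+(x_i)^2\le2e\,h_i^2.$$

The claim follows from $2e(1+c)\le6$.

**(iii)** The insertion at step $t$ raises the log-determinant by $\log(1+\bar s_t(x_t))\ge\bar s_t(x_t)/2$. Deleting record $i$ lowers it by $-\log(1-\kappa_i)\le2\kappa_i$. Since $\sum_{i\in\mathcal A_t}\kappa_i\le m$, the conditional mean of the decrease is at most $2q_tm$. Therefore

$$\tfrac12\,\mathbb E\sum_{t\le\tau}\bar s_t(x_t)\le\mathbb E\log\frac{\det V_{\tau+1}}{\det V_1}+\frac m4.$$

Next, $h_t\ge\|x_t\|/\sqrt{\|V_t\|}$ and $\|x_t\|\le\sqrt m$ imply $\|V_{t+1}\|\le\|V_t\|+\sqrt{m\|V_t\|}$. So $\sqrt{\|V_t\|}$ grows by at most $\sqrt m/2$ per step, and $\|V_{\tau+1}\|\le mT^2$. The log-determinant ratio is thus at most $m\log(m^2T^4)\le4m\Lambda$. Finally, $\mathbb E_t\bar s_t(x_t)=\bar s_t(\pi_t)$.

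**(iv)** Fix $i$. The variables $y_k=\mathbb 1\{k\le\tau\}\rho_k(x_i)/(6c)$, for $k\ge i$, lie in $[0,1]$. Their conditional means sum to at most $1/(24c)$. By (10) with $\epsilon=1$ and $z=1/(12c)\ge L$, their sum exceeds $1/(6c)$ with probability at most $1/(8T)$. A union bound over $i$ handles (S2).

For (S3), the conditional means of $\mathbb 1\{t\le\tau\}f_j(x_t)$ sum to at most $2B$, by (8). Apply (10) with $\epsilon=1$ and $z=B\ge\Lambda$. A union bound over $j$ gives probability at most $de^{-\Lambda}\le1/8$. ∎

### Proof of Lemma 3.2

Put $H=\max\{1,1/Z\}$. Conditions (6) give $\min\{B,Z^2B\}\ge16Q$, so $\Gamma\ge4H$. Throughout, $t\le\tau$.

**Size of the updates.** The bracket in (4) has absolute value at most $H$. If $s_t(x)\le c$, Lemma 3.1(i) gives $|u_t(x)|\le2Hs_t(x)/q_t$. Otherwise $|u_t(x)|\le H$. In both cases $|u_t|\le\gamma_t/2$.

We have $\bar s_{t+1}\le(1+\rho_t/2)\bar s_t$ and $q_t/q_{t+1}=1+8\Lambda q_t$, with $8\Lambda q_t\le c$. Hence

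$$\gamma_{t+1}\le\gamma_t+\beta_t,\qquad\text{where}\quad\beta_t(x)=\Gamma\bar s_t(x)\Big(\frac{\rho_t(x)}{q_t}+8\Lambda\Big).$$

By Lemma 3.1(i),

$$0\le\beta_t\le7c\,\gamma_t=\frac{\gamma_t}{2L},\qquad \mathbb E_t\beta_t(x)\le10\Lambda\Gamma\,\bar s_t(x).\tag{12}$$

**A potential for each context.** Fix a context $X$. With $p$ ranging over probability vectors on $\{0,\dots,K\}$, let

$$\Phi_t=\max_p\sum_ap_a\Big[S_t(x(a))+\gamma_t(x(a))\log\frac e{p_a}\Big].$$

Abbreviate the values at step $t$ and arm $a$ by $S_a,\gamma_a,u_a,\beta_a,\pi_a$. Choosing $p=\pi$ gives $\Phi_t\ge\xi+\sum_a\gamma_a\pi_a$.

Put $y_a=u_a+L\beta_a$, so that $|y_a|\le\gamma_a$. For every real $z$ and $p\ge0$, we have $p\log(e/p)\le pz+e^{-z}$. In $\Phi_{t+1}$, bound $\gamma_{t+1}$ by $\gamma_a+\beta_a$. Apply this inequality with $z=(\xi-S_a-y_a)/\gamma_a$ to the $\gamma_a$ term, and with $z=L$ to the $\beta_a$ term. The result is

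$$\Phi_{t+1}\le\xi+\sum_a\gamma_a\pi_ae^{y_a/\gamma_a}+e^{-L}\sum_a\beta_a.$$

Now $e^w\le1+w+w^2$ for $|w|\le1$. Also, (12) gives $y_a^2/\gamma_a\le2u_a^2/\gamma_a+L\beta_a$. Hence

$$\Phi_{t+1}-\Phi_t\le\sum_a\pi_a\Big(u_a+\frac{2u_a^2}{\gamma_a}+2L\beta_a\Big)+e^{-L}\sum_a\beta_a.$$

By (12), the last term has conditional mean at most $10\Lambda\Gamma cKe^{-L}\le\Lambda\Gamma/T$.

At the start, $\gamma_1\le\Gamma(1+c/q_1)\le10\Lambda\Gamma$, so $\Phi_1\le10L\Lambda\Gamma$. At the end, $\Phi_{\tau+1}\ge\sum_a\pi^*(a\mid X)S_{\tau+1}(x(a))$. Sum over $t\le\tau$, integrate over $X\sim\mathcal D$, and take expectations:

$$\mathbb E\sum_{t\le\tau}\big(u_t(\pi^*)-u_t(\pi_t)\big)\le11L\Lambda\Gamma+\mathbb E\sum_{t\le\tau}\Big[20L\Lambda\Gamma\,\bar s_t(\pi_t)+2\Big(\frac{u_t^2}{\gamma_t}\Big)(\pi_t)\Big].\tag{13}$$

**Bias.** Write $\ell_t(x)=x^\top w_t$. The coordinates of $w_t$ lie in $[-1,1/Z]$, so $\|w_t\|\le H\sqrt m$. If $s_t(x)\le c$, the first preliminary fact gives

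$$\mathbb E_tu_t(x)=x^\top V_t^{-1}(V_t-\lambda I)w_t=\ell_t(x)-\lambda x^\top V_t^{-1}w_t.$$

The last term has absolute value at most $\sqrt\lambda\,s_t(x)\|w_t\|\le H/T$.

If $s_t(x)>c$, then $0\le u_t(x)-\ell_t(x)\le2H$, because all means lie in $[0,1]$. It follows that

$$\mathbb E\mathcal L\le\mathbb E\sum_{t\le\tau}\big(u_t(\pi^*)-u_t(\pi_t)\big)+2H+2H\,\mathbb E\sum_{t\le\tau}\mathbb 1\{s_t>c\}(\pi_t).\tag{14}$$

On $\{s_t>c\}$ we also have $2u_t^2/\gamma_t\le H$. So these features contribute to the last terms of (13) and (14) together at most

$$3H\,\mathbb 1\{s_t>c\}\le3H\bar s_t/c\le11L\Gamma\,\bar s_t.\tag{15}$$

**Variance.** Suppose $0<s_t(x)\le c$. Outcomes lie in $[0,1]$ and $\sum_{j\ge1}\theta_{t,j}\le1$. The square of the bracket in (4) is therefore at most $r_i/Z^2+\sum_{j\ge1}\theta_{t,j}v_{i,j}$. Since $\gamma_t(x)\ge\Gamma s_t(x)/q_t$,

$$\mathbb E_t\frac{u_t(x)^2}{\gamma_t(x)}\le\psi_t(x):=\frac1\Gamma\sum_{i<t}\frac{(x^\top V_t^{-1}x_i)^2}{s_t(x)\,h_i^2}\Big(\frac{f_0(x_i)}{Z^2}+\sum_{j=1}^d\theta_{t,j}f_j(x_i)\Big).$$

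Set $\psi_t(x)=0$ for all other $x$, and note that $u_t(0)=0$. The function $\psi_t$ is $\mathcal F_{t-1}$-measurable, so $\psi_t(\pi_t)=\mathbb E_t\psi_t(x_t)$.

Whenever $\psi_t(x_t)\ne0$, we have $s_t(x_t)=h_t$. Bound $\theta_{t,j}$ by $M_j$, exchange the sums, and apply Lemma 3.1(ii). On every path,

$$\sum_{t\le\tau}\psi_t(x_t)\le\frac6\Gamma\sum_{i<\tau}\Big(\frac{f_0(x_i)}{Z^2}+\sum_{j=1}^dM_jf_j(x_i)\Big).$$

Condition (S3) fails at $\tau-1$, so $\sum_{i<\tau}f_j(x_i)\le5B$ for $j\ge1$. By (6) and (8), $\mathbb E\sum_{i\le\tau}f_0(x_i)\le2Z^2B$. Hence

$$2\,\mathbb E\sum_{t\le\tau}\psi_t(\pi_t)\le\frac B\Gamma(24+60\,\mathbb EM).\tag{16}$$

**Collecting terms.** Combine (13)–(16) with Lemma 3.1(iii). Apart from (16), the terms total at most

$$11L\Lambda\Gamma+2H+31L\Lambda\Gamma\cdot9m\Lambda\le300\,mL\Lambda^2\Gamma.\qquad∎$$

### Proof of Lemma 3.3

Call step $t$ *flagged* for $j$ if $I_{t,j}=1$. The prices at successive flagged steps start at $1/(d+1)$ and at least double. So each $j$ has at most $1+\log_2(d+1)$ flagged steps. Moreover, $M_j$ is at most twice the price at the last flagged step up to $\tau$. Thus $\sum_{t\le\tau}\theta_t^\top I_t\ge M/2$.

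By (3) and $\log(1+w)\le w$,

$$\log\sum_j\omega_{\tau+1,j}\le\log(d+1)+\eta\sum_{t\le\tau}\theta_t^\top g_t-\frac M4.$$

Each flag reduces a weight by a factor of at most two, since $1+\eta g-\frac12\ge\frac12(1+\eta g)$. So for every $j$,

$$\log\omega_{\tau+1,j}\ge\sum_{t\le\tau}\log(1+\eta g_{t,j})-\log(2(d+1)).$$

Together these give

$$\eta\sum_{t\le\tau}\theta_t^\top g_t\ge\max_{0\le j\le d}\sum_{t\le\tau}\log(1+\eta g_{t,j})+\frac M4-2\Lambda.\tag{17}$$

Let $\bar g_t=\mathbb E_tg_t$, so that $\bar g_{t,0}=b$ and $\bar g_{t,j}=f_j(\pi_t)$. Note that $\eta\le1$. For $g\in[0,1]$, we have $(1+\eta g)^{-1}\le1-(\eta-\eta^2)g$. Hence, for each $j$,

$$\exp\sum_{k\le t}\big[(\eta-\eta^2)\bar g_{k,j}-\log(1+\eta g_{k,j})\big]$$

is a supermartingale. By optional stopping and Jensen's inequality, the largest of these $d+1$ exponents at time $\tau$ has mean at most $\log(d+1)\le\Lambda$.

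By (8), $\max_j\sum_{t\le\tau}\bar g_{t,j}=b\tau+E_\tau\le2B$. Taking expectations in (17) therefore yields

$$\mathbb E\sum_{t\le\tau}\theta_t^\top\bar g_t\ge\mathbb E[b\tau+E_\tau]-2\eta B-\frac{3\Lambda}\eta+\frac{\mathbb EM}{4\eta}.$$

Finally, feasibility of $\pi^*$ gives

$$\ell_t(\pi^*)-\ell_t(\pi_t)\ge\frac{\nu-f_0(\pi_t)}Z+\theta_t^\top\bar g_t-b.$$

Summing over $t\le\tau$ and taking expectations proves the lemma. ∎

### Proof of Lemma 3.4

Consider all copies belonging to the possible stages $U=T,T/2,\dots$ with $U\ge\mathrm{OPT}$. Their number is $N\le J(1+\log_2T)\le4\Lambda^2$, and each satisfies (6). Give each copy an independent stream of rounds and let it run uninterrupted for $T$ steps. By Assumption 3.1, interleaving these runs as Algorithm 2 prescribes reproduces the law of those stages. We show below that, on a good event, no other stage occurs.

**Concentration.** For a copy after $t\le T/2$ steps, put $\bar R=2\sum_{k\le t}f_0(\pi_k)$ and $\bar C_j=2\sum_{k\le t}f_j(\pi_k)$. Let $(Y,\bar Y,P)$ stand for either $(R,\bar R,U)$ or $(C_j,\bar C_j,B)$.

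Apply (10) in the filtration that contains all outcomes, with $z=3\Lambda$ and $\epsilon=\sqrt{3\Lambda/P}\le1/2$. Outside an event of probability at most $2N(d+1)e^{-3\Lambda}\le\delta/2$, we get $|Y-\bar Y|\le\epsilon(\bar Y+P)$ for all copies, coordinates and times.

If $\min\{Y,\bar Y\}\le4P$, this inequality implies $\bar Y\le9P$. Hence

$$|Y-\bar Y|\le10\sqrt{3\Lambda P}\le\begin{cases}\Delta&\text{for a resource},\\ Z\Delta&\text{for the reward}.\end{cases}\tag{18}$$

**No surviving copy earns too much.** Suppose a copy passes the consumption test at sweep $t$. Then $C_j\le4B$, so (18) gives $\bar C_j\le2bt+6\Delta\le3B$ for all $j$. By (7), $\bar R\le2\nu t+3Z\Delta$ and $\bar R\le3U$. So (18) applies to its reward, and

$$R\le2\nu t+4Z\Delta.\tag{19}$$

**The correct stage never ends.** Let $U_\circ$ be the stage value with $\mathrm{OPT}\le U_\circ<2\,\mathrm{OPT}$. By (9) and independence, with probability at least $1-\delta/2$ one of its $J$ copies has $G_t\le\Delta$ for all $t$. Work on this event and on the concentration event.

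For that copy, (7) gives $\bar C_j\le2bt+4\Delta$. By (18), it always passes the consumption test. Also $\bar R\ge2\nu t-2Z\Delta$, so $R\ge2\nu t-3Z\Delta$.

Since $U_\circ t/T\le2\nu t$, (19) gives $R^*\le2\nu t+4Z\Delta$. The copy therefore always passes the reward test as well. Thus $U$ never falls below $U_\circ$.

**Every surviving copy earns enough.** Put $Z_*=Z(\mathrm{OPT})$. We claim that a copy surviving sweep $t$ of any stage satisfies

$$R\ge2\nu t-44Z_*\Delta.\tag{20}$$

In stage $U_\circ$, the successful copy ensures $R^*\ge2\nu t-3Z\Delta$. In earlier stages, $R^*\ge Ut/T\ge2\nu t$. So every survivor has $R\ge2\nu t-10Z\Delta$. If $U\le4\,\mathrm{OPT}$, then $Z\le4Z_*$, and (20) follows.

If $U>4\,\mathrm{OPT}$, the reward test and (19) give

$$\frac{Ut}T-7Z\Delta\le2\nu t+4Z\Delta\le\frac{Ut}{2T}+4Z\Delta.$$

Hence $2\nu t\le44\,\Delta\,Z(U)\,\mathrm{OPT}/U\le44Z_*\Delta$, because $Z(U)/U$ is decreasing. Now (20) follows from $R\ge0$.

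**Summing over copies.** When the algorithm exits, each copy has played at most two rounds beyond the last sweep it survived, counting sweep $0$ if it survived none. A copy that has played $n'$ rounds therefore has reward at least $\nu n'-45Z_*\Delta$. Each of its consumptions is at most $bn'+6\Delta$.

Let $n$ be the total number of rounds played. If $n<T$, the exit rule gives $bT-1<bn+6N\Delta$. So in all cases $\nu(T-n)\le7N\Delta\,\nu/b\le4NZ_*\Delta$. We conclude that

$$\mathrm{Reg}(T)\le\nu(T-n)+45NZ_*\Delta\le49NZ_*\Delta\le196\,\Lambda^2Z_*\Delta.\qquad∎$$

## B Lower Bound

### Proof of Theorem 4.1

**Instances.** Let $n=\lfloor m/(2k)\rfloor\ge m/(4k)$. Label $2nk$ of the coordinates by $(p,i,\pm)$, with $p\in[n]$ and $i\in[k]$. Each context selects a uniformly random block $p$. Its arms are the sign vectors $a\in\{\pm\}^k$, duplicated if necessary to make $K$ arms. Arm $a$ has feature $\frac1k\sum_ie_{(p,i,a_i)}$.

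An instance is indexed by hidden signs $\zeta\in\{\pm\}^{n\times k}$. Let $\mathrm{err}$ be the fraction of indices $i$ with $a_i\ne\zeta_{p,i}$. Any affine function of $\mathrm{err}$ with values in $[0,1]$ is a linear function of the feature, with coefficients in $[0,1]$.

We use two families. In each, $\epsilon=\min\{1/2,\sqrt{mk/(32T\alpha)}\}$ for the stated $\alpha$.

- **Family I.** Let $\alpha=U/(2T)$. Nothing is consumed, and rewards are Bernoulli with mean $\alpha(1-\epsilon\,\mathrm{err})$. Then $\mathrm{OPT}=U/2$.
- **Family II**, used when $b\le1/4$. Let $\alpha=b$. Every arm other than the no-op pays $U/T$. Only resource 1 is consumed, and its consumption is Bernoulli with mean $\alpha(1+\epsilon\,\mathrm{err})$. Then $\mathrm{OPT}=U$.

**The signs cannot be learned.** Treat rounds after the algorithm exits as no-op rounds. In a no-op round, define $\mathrm{err}$ using the all-plus vector. Let $F$ be the sum of $\mathrm{err}$ over all $T$ rounds.

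Flipping $\zeta_{p,i}$ changes a Bernoulli mean by $\alpha\epsilon/k$, and only in rounds with block $p$. These means lie in $[\alpha/2,1/2]$. We use $\mathrm{KL}(\mathrm{Ber}(y)\|\mathrm{Ber}(y'))\le(y-y')^2/(y'(1-y'))$. By the chain rule, the divergence between the two laws of the history is at most

$$\frac Tn\cdot\frac{4\alpha\epsilon^2}{k^2}\le\frac{16T\alpha\epsilon^2}{mk}\le\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$.

The current block is independent of the past. Given that it equals $p$, the probabilities of choosing the wrong $i$-th sign under the two instances therefore sum to at least $1/2$. Averaging over $i$, $p$, the rounds and a uniformly random $\zeta$ gives $\mathbb EF\ge T/4$.

**From errors to regret.** In Family I, each round loses at least $\alpha\epsilon\,\mathrm{err}$ in mean reward. The average regret is thus at least $U\epsilon/8$.

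In Family II, let $N_0$ count the no-op rounds, and let $F'$ be the sum of $\mathrm{err}$ over the other rounds. The budget constraint gives $b\,\mathbb E[T-N_0+\epsilon F']\le bT$, so $\epsilon\,\mathbb EF'\le\mathbb EN_0$. Since $F\le F'+N_0$, we get $\epsilon\,\mathbb EF\le2\,\mathbb EN_0$. The average regret is $(U/T)\,\mathbb EN_0\ge U\epsilon/8$.

Up to universal constants, some instance of Family I therefore has regret at least $\min\{U,\sqrt{mkU}\}$. Likewise, some instance of Family II has regret at least $\min\{U,\,U\sqrt{mk/B}\}$. If $b\le1/4$, take the worse of the two. If $b>1/4$, then $U/\sqrt B\le2\sqrt U$, and Family I suffices. ∎
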